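\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uR}{\underline{R}}
\renewcommand{\epsilon}{\varepsilon}

\title{The Square-Root Law of Robustness to Corruption\\Holds for Every Loss Distribution}
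\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with expert advice and online convex optimization when an adaptive adversary with budget $C$ corrupts i.i.d.\ losses. Ito (2021) asked which problems admit regret $O(R+\sqrt{CR})$, where $R$ is the regret without corruption. Earlier answers concern particular classes of distributions, defined by a gap, by curvature or by smoothness. We give an answer for every distribution. Let $\OPT_t$ be the least expected regret in $t$ uncorrupted rounds of a player who knows the distribution, and let $R=\log N+\sum_{t\le T}\OPT_t/t$, where $N$ is the number of experts. We show that Hedge, run on a freshly drawn random half of the past rounds, has regret $O(R+\sqrt{CR})$ without knowing the distribution or $C$. The same holds for bounded convex losses on any convex body in $\re^d$, with $d\log T$ in place of $\log N$. Both statements follow from a sharper bound. For experts we prove a lower bound of the same form for each individual distribution. The two bounds differ by a factor of at most $O(\log T)$, and this factor cannot be removed. Without subsampling, Hedge violates the square-root law under every nonincreasing choice of learning rates.
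\end{abstract}

\section{Introduction}
This paper concerns online decision problems with full information. In round $t$ a player picks a distribution $p_t$ on a decision set $\cX$ and then sees a loss function $\ell_t:\cX\to[0,1]$. The regret is
\begin{align}\label{eq:reg}
 \Reg_T=\sum_{t=1}^T\ip{p_t}{\ell_t}-\min_{x\in\cX}\sum_{t=1}^T\ell_t(x),
 \qquad\text{where }\ip{p}{\ell}=\int\ell\,dp .
\end{align}
Our main cases are the expert problem, where $\cX=[N]$, and online convex optimization. We suppose that clean losses $z_1,z_2,\dots$ are drawn independently from an unknown distribution $P$, and that an adversary changes them into $\ell_1,\ell_2,\dots$ by a total amount $C$.

For the expert problem with a gap $\Delta$ between the best mean loss and the others, \citet{ito2021optimal} showed that the optimal regret has order $R+\sqrt{CR}$ with $R=(\log N)/\Delta$, up to the worst-case rate $\sqrt{T\log N}$. We call a bound of this form a \emph{square-root law}. He asked which other problems have one, naming online linear and convex optimization among them, and which algorithms attain it. Later work gave such bounds for smooth losses \citep{sachs2022between}, curved decision sets \citep{tsuchiya2024fast} and bandit problems with a gap \citep{dann2023blackbox}.

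In these results $R$ is a worst-case bound over a class of distributions. A given $P$ may lie outside the class, or may be far easier than its worst member, for instance because the experts are correlated. This leaves a basic question open: \emph{does small regret on clean data, whatever its cause, already imply robustness?}

We show that it does. Let $\OPT_t$ be the smallest expected regret in $t$ clean rounds of any player, even one who knows $P$. For the expert problem put
\begin{align}\label{eq:curves}
 R_P(T)=\log N+\sum_{t=1}^T\frac{\OPT_t}{t},\qquad
 \uR_P(T)=\log N+\max_{t\le T}\OPT_t .
\end{align}
For a nondecreasing function $R$ define
\begin{align}\label{eq:B}
 \cB[R](C,T)=\inf_{0<\lambda\le1}\left\{\lambda C+\frac{R(\lambda^2T)}{\lambda}\right\}
 \ \le\ 2R(T)+2\sqrt{C\,R(T)} .
\end{align}
The inequality follows by taking $\lambda=\min\{1,\sqrt{R(T)/C}\}$. Table~\ref{tab} compares our results with earlier ones.

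\begin{table}[t]
\centering\small
\caption{Orders of regret under corruption. In the last row $R_P$ has $d\log T$ in place of $\log N$. The cited papers bound pseudo-regret; see Remarks~\ref{rem:pseudo} and~\ref{rem:measure} for differences between the models.}
\label{tab}
\begin{tabular}{lll}
\toprule
Setting & Upper bound & Lower bound\\
\midrule
Experts, gap $\Delta$ & $\frac{\log N}{\Delta}+\sqrt{\frac{C\log N}{\Delta}}$ \citep{ito2021optimal} & the same, for some $P$\\[3pt]
Experts, any $P$ & $\cB[R_P](C,T)$ [Theorem~\ref{thm:upper}] & $\cB[\uR_P](C,T)$, for every $P$ [Theorem~\ref{thm:lower}]\\
 & & $\cB[R_P](C,T)$, for some $P$ [Theorem~\ref{thm:sum}]\\
\midrule
Convex, curvature radius $\rho$ & $\rho\log T+\sqrt{C\rho\log T}$ & nearly matching, for some $P$\\
 & \citep{tsuchiya2024fast} & \\[3pt]
Convex, any body, any $P$ & $\cB[R_P](C,T)$ [Theorem~\ref{thm:upper}] & \\
\bottomrule
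\end{tabular}
\end{table}

Theorem~\ref{thm:upper} gives one algorithm whose expected regret is $O(\cB[R_P](C,T))$ for all $P$, $C$ and $T$, with a universal constant. Thus a clean regret guarantee for any algorithm, however fragile that algorithm is, yields a robust guarantee for ours. A gap gives Ito's bound. A clean rate $\bar R\asymp T^\gamma$ with $0<\gamma\le1/2$ gives a corruption cost of order $\bar R^{1/(2-2\gamma)}C^{(1-2\gamma)/(2-2\gamma)}+\sqrt{C\log N}$, whose first term grows more slowly than $\sqrt C$. The size of the problem enters $R_P$ only additively.

Theorem~\ref{thm:lower} shows that the form \eqref{eq:B} is forced on every instance. For each $P$ and $\log N\le C\le T$, even a player who knows $P$ can be made to suffer $\Omega(\cB[\uR_P](C,T))$ at some time up to $T$. So the clean curve $t\mapsto\OPT_t$ determines the optimal regret at all these corruption levels, to within $O(\log T)$ in general and to within a constant when the curve grows like a power of $t$. Theorem~\ref{thm:sum} shows that a player who does not know $P$ cannot avoid the logarithmic factor.

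The algorithm is Hedge applied to a random half of the past rounds, with a new half drawn in every round. The subsampling is essential. An adversary can cheaply hold ordinary Hedge near a tie, where it reacts strongly to noise, and Theorem~\ref{thm:hedge} shows that no nonincreasing tuning of the learning rate repairs this. Subsampling blurs each tie on the scale of the noise in the data. In the analysis we compare the half-sample with a much thinner subsample, of rate about $\lambda^2$. That subsample contains about $\lambda^2T$ rounds and $\lambda^2C$ corruption, which explains the two terms of \eqref{eq:B}.

\section{Related work}
Adversarial corruption was introduced for bandits by \citet{lykouris2018stochastic} and studied for experts by \citet{amir2020prediction}. The closest work is that of \citet{ito2021optimal}. Like him we use the self-bounding argument of \citet{gaillard2014second} and \citet{zimmert2021tsallis}, and our lower bounds build on his attack of shrinking the gaps. For bandit feedback see also \citet{masoudian2021improved} and \citet{dann2023blackbox}.

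Several papers weaken the gap assumption. \citet{koolen2016combining} derive fast rates from second-order bounds under a Bernstein condition. There the size of the class, such as $\log N$ or $d$, multiplies the leading term. \citet{bilodeau2023relaxing} adapt to the number of experts that can be optimal. In the convex case, \citet{sachs2022between} obtain $O(\sigma\sqrt T+\sqrt C)$ for smooth expected losses with gradient variance $\sigma^2$, and \citet{tsuchiya2024fast} treat curved sets. These two results have no explicit dependence on the dimension, so on their classes they can be better than our bound for convex losses, which contains $d\log T$. We know of no earlier square-root law in terms of the optimal regret of an arbitrary distribution.

The ingredients of our algorithm have precedents. Averaging over subsamples is bagging \citep{breiman1996bagging}, whose stabilizing effect is quantified by \citet{soloff2024bagging}. Hedge on a single subsample is the label-efficient forecaster of \citet{cesa2005label}. \citet{erven2014dropout} perturb Follow-the-Leader by dropping losses independently for each expert, whereas we drop whole rounds, which preserves correlations. \citet{block2022smoothed} build perturbations from samples of a known base measure. Our restart rule follows \citet{cesa2007improved} and \citet{erven2011adaptive}. The quantity $\OPT_t$ is the Jensen gap studied by \citet{abernethy2009stochastic}. Our proofs use a PAC-Bayesian change of measure \citep{catoni2007pac} and Lindeberg's replacement method for log-partition functions \citep{chatterjee2005simple}. We use the latter in a one-sided form, in which a constant-factor increase of the variance removes the error term.

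\section{Problem setting}
Let $\cX$ be a compact metric space, for instance a finite set, and let $\cL$ be a set of continuous functions from $\cX$ to $[0,1]$. Let $P$ be a Borel distribution on $\cL$ with mean $\mu$. Fix a minimizer $x^*$ of $\mu$ and write $\Delta(x)=\mu(x)-\mu(x^*)$. Unless stated otherwise, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

\begin{definition}[Corrupted stochastic regime]\label{def:regime}
Let $\cF_{t-1}$ be the whole history before round $t$. The player chooses an $\cF_{t-1}$-measurable distribution $p_t$. A clean loss $z_t\sim P$ is drawn independently of $\cF_{t-1}$. The adversary sees $\cF_{t-1}$ and $z_t$ and chooses $\ell_t\in\cL$, and the player observes only $\ell_t$. Put $c_t=\|\ell_t-z_t\|_\infty$. The environment is \emph{$(P,C)$-corrupted} up to time $T$ if $\E\sum_{t\le T}c_t\le C$.
\end{definition}
The player may realize $p_t$ by drawing a point $x_t\sim p_t$. The coins used for this in round $t$ are independent of $(\cF_{t-1},z_t,\ell_t)$ and become public afterwards. The player knows neither $P$ nor $C$.

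\begin{definition}[Prior of size $D$]\label{def:prior}
A distribution $\pi$ on $\cX$ has \emph{size} $D\ge1$ at horizon $T$ if for every $u\in\cX$ there is a distribution $Q_u$ with $\KL(Q_u\|\pi)\le D$ and $\ip{Q_u}{\ell}\le\ell(u)+1/T$ for all $\ell\in\cL$.
\end{definition}

\begin{example}[Expert problem]
Let $\cX=[N]$ with $N\ge3$ and $\cL=[0,1]^N$. The uniform prior has size $D=\log N$ at every horizon, with $Q_u$ the point mass at $u$.
\end{example}

\begin{example}[Online linear and convex optimization]
Let $\cX\subset\re^d$ be a convex body, let $\cL$ consist of convex functions, and let $T\ge3$. The uniform prior has size $D=d\log T$, with $Q_u$ uniform on $(1-1/T)u+\cX/T$. No Lipschitz bound is needed. A player who must announce a point can play the barycenter of $p_t$, whose loss is at most $\ip{p_t}{\ell_t}$.
\end{example}

\begin{definition}[Clean regret curve]
Set $\OPT_0=0$ and
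\begin{align*}
 \OPT_t=\E\max_{x\in\cX}\sum_{s=1}^t\big(z_s(x^*)-z_s(x)\big),\qquad
 F(n)=\sum_{t=1}^n\frac{\OPT_t}{t},\qquad R_P=D+F .
\end{align*}
We extend $F$ to $[0,\infty)$ by linear interpolation.
\end{definition}
On clean data every player has expected loss at least $\mu(x^*)$ per round, and playing $x^*$ attains it. Hence $\OPT_t$ is the least possible value of $\E\Reg_t$. An average of $t+1$ functions is the mean of its leave-one-out averages, so $\OPT_t/t$ is nonincreasing by convexity of the maximum. Therefore $F$ is nondecreasing and concave, with slope at most $1$.

\begin{remark}\label{rem:pseudo}
Expected regret dominates pseudo-regret, in which the comparator is fixed in advance, so our upper bounds hold for both. However, $R$ cannot be taken to be the clean pseudo-regret of an instance. For two experts whose losses are independent fair coins, that quantity is zero. With $C=\sqrt T$ the adversary can create a hidden gap of order $1/\sqrt T$ and force pseudo-regret $\Omega(C)$.
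\end{remark}

\begin{remark}\label{rem:measure}
We measure corruption on the realized losses, as \citet{lykouris2018stochastic} and \citet{tsuchiya2024fast} do. \citet{ito2021optimal} measures only the change in the means. In his model $P$ can be replaced at no cost by any distribution with the same mean, so a bound can depend on $P$ only through $\mu$. Our algorithm retains his guarantee in his model (Remark~\ref{rem:second}).
\end{remark}

\section{Regret upper bound}
\subsection{Known properties of exponential weights}
For distributions $q,\nu$ and a bounded function $f$, the Donsker--Varadhan inequality states that
\begin{align}\label{eq:DV}
 \ip{q}{f}-\KL(q\|\nu)\le\log\ip{\nu}{e^f}.
\end{align}
Equality holds for $q\propto e^f\nu$. In that case Jensen's inequality gives
\begin{align}\label{eq:KL}
 0\le\KL(q\|\nu)\le\ip{q}{f}-\ip{\nu}{f}.
\end{align}

\begin{lemma}\label{lem:curv}
Let $f$ take values in an interval of length $1$. Put $\varphi(\theta)=\log\ip{\nu}{e^{\theta f}}$ and $\psi(s)=e^s-1-s$. Then $\varphi''(\theta)$ is the variance of $f$ under the distribution proportional to $e^{\theta f}\nu$, and for all $\theta,s\in\re$,
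\begin{gather*}
 e^{-|s|}\varphi''(\theta)\le\varphi''(\theta+s)\le e^{|s|}\varphi''(\theta),\\
 \psi(-|s|)\varphi''(\theta)\le\varphi(\theta+s)-\varphi(\theta)-s\varphi'(\theta)\le\psi(|s|)\varphi''(\theta).
\end{gather*}
\end{lemma}
\begin{proof}
The third derivative is the third central moment, so $|\varphi'''|\le\varphi''$. This gives the first line. Integrating twice gives the second.
\end{proof}

Fix $\eta\in(0,1]$ and a loss sequence. For a sequence $b=(b_s)$ of independent uniform bits in $\{0,1\}$, define
\begin{align}\label{eq:def}
 q_t^b\propto\exp\Big(-\eta\sum_{s<t}b_s\ell_s\Big)\pi,\qquad
 p_t=\E_b\,q_t^b,\qquad v_t=\E_b\Var_{q_t^b}(\ell_t).
\end{align}
Here $\E_b$ averages over $b$ with the losses held fixed. Thus $p_t$ is a function of $\ell_1,\dots,\ell_{t-1}$ alone.

\begin{lemma}\label{lem:hedge}
For every loss sequence and every $n\le T$, the distributions \eqref{eq:def} satisfy
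\[
 \Reg_n\le\frac{2D}{\eta}+\eta\sum_{t=1}^nv_t+\frac nT .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:DV}, telescoping, Lemma~\ref{lem:curv} and $\psi(\eta)\le\eta^2$, for each $u\in\cX$,
\[
 -D-\eta\sum_{t\le n}b_t\ip{Q_u}{\ell_t}
 \le\sum_{t\le n}\log\ip{q_t^b}{e^{-\eta b_t\ell_t}}
 \le\sum_{t\le n}b_t\big(-\eta\ip{q_t^b}{\ell_t}+\eta^2\Var_{q_t^b}(\ell_t)\big).
\]
Take $\E_b$, noting that $q_t^b$ does not depend on $b_t$. Then multiply by $2/\eta$ and use Definition~\ref{def:prior}.
\end{proof}

\subsection{Regret bound for subsampled Hedge}
\emph{Subsampled Hedge} runs in phases $j=0,1,\dots$. Phase $j$ begins in round $\tau_j$, with $\tau_0=1$. In round $t$ of phase $j$ it does the following.
\begin{enumerate}
\item Draw new independent uniform bits $b_{\tau_j},\dots,b_{t-1}$, and let $q\propto\exp\big(-2^{-j}\sum_{s=\tau_j}^{t-1}b_s\ell_s\big)\pi$.
\item Play $x_t\sim q$, observe $\ell_t$, and set $\hat v_t=\Var_q(\ell_t)$.
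\item If $\sum_{s=\tau_j}^t\hat v_s\ge4^jD$, set $\tau_{j+1}=t+1$.
\end{enumerate}
Within a phase, the law of $x_t$ given $\cF_{t-1}$ is the distribution $p_t$ of \eqref{eq:def}, with $\eta=2^{-j}$ and time counted from $\tau_j$. Also $\E[\hat v_t\mid\cF_{t-1},\ell_t]=v_t$. For experts, a round takes $O(Nt)$ operations and the horizon need not be known. For convex losses, $q$ is log-concave.

\begin{theorem}\label{thm:upper}
Let $\pi$ have size $D$ at horizon $T$. For every $P$, every $C\ge0$ and every $(P,C)$-corrupted environment, subsampled Hedge satisfies
\[
 \E\max_{n\le T}\Reg_n
 =O\left(\inf_{0<\lambda\le1}\left\{\lambda C+\frac{R_P(\lambda^2T)}{\lambda}\right\}\right)
 =O\Big(R_P(T)+\sqrt{C\,R_P(T)}\Big).
\]
\end{theorem}

The next corollary lists three special cases. The calculations are in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:upper}, the expected regret is bounded as follows.
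\begin{enumerate}
\item[(i)] Suppose some algorithm, possibly designed for $P$, has clean expected regret at most $At^\gamma$ for all $t\le T$, where $0<\gamma\le1/2$. With $\bar R=AT^\gamma/\gamma$, the bound is
\[
 O\Big(\bar R+\bar R^{\frac1{2-2\gamma}}C^{\frac{1-2\gamma}{2-2\gamma}}+D+\sqrt{CD}\Big).
\]
\item[(ii)] For experts with $\Delta(x)\ge\Delta>0$ for all $x\ne x^*$, the bound is $O\big(\frac{\log N}{\Delta}+\sqrt{\frac{C\log N}{\Delta}}\big)$.
\item[(iii)] Let the experts be $N$ binary classifiers forming a class of VC dimension $d\ge1$, with zero-one clean losses. Suppose $\E(z(x)-z(x^*))^2\le B\Delta(x)^\alpha$ for all $x$, where $B\ge1$ and $0\le\alpha<1$. With $K=Bd\log(2T+1)$, the bound is, up to a factor depending only on $\alpha$,
\[
 K^{\frac1{2-\alpha}}T^{\frac{1-\alpha}{2-\alpha}}+\sqrt{KC^\alpha T^{1-\alpha}}+\log N+\sqrt{C\log N}.
\]
\end{enumerate}
\end{corollary}

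\subsection{Variance bound for a fixed learning rate}
In view of Lemma~\ref{lem:hedge}, we need to bound $\eta\sum_tv_t$. The following comparison connects this sum with $\OPT$. It says that keeping a few rounds at full weight raises a log-partition function at least as much as perturbing the weight of every round slightly.

\begin{lemma}\label{lem:replace}
Let $0<\lambda\le1/4$ and $\beta=4\lambda^2$. Let $\sigma_s$ be independent uniform signs, and let $\omega_s$ be independent Bernoulli variables of mean $\beta$. If each of $f_1,\dots,f_n$ takes values in an interval of length $1$, then for every distribution $\nu$,
\[
 \E\log\big\langle\nu,e^{-\sum_s(\beta+\lambda\sigma_s)f_s}\big\rangle
 \le\E\log\big\langle\nu,e^{-\sum_s\omega_sf_s}\big\rangle .
\]
\end{lemma}
\begin{proof}
Replace the coefficients one at a time. With the others fixed, the logarithm is a function $\varphi$ of the $s$-th coefficient to which Lemma~\ref{lem:curv} applies. Both $\beta+\lambda\sigma_s$ and $\omega_s$ have mean $\beta\le1/4$, so the linear terms vanish in expectation. Discarding the nonnegative remainder at $\omega_s=0$, we get
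\begin{align*}
 \E\varphi(\beta+\lambda\sigma_s)-\varphi(\beta)&\le\psi(\lambda)\varphi''(\beta)\le\tfrac34\lambda^2\varphi''(\beta),\\
 \E\varphi(\omega_s)-\varphi(\beta)&\ge\beta\,\psi(-3/4)\,\varphi''(\beta)\ge\tfrac45\lambda^2\varphi''(\beta).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:var}
Let $\kappa=3200$ and $0<\eta\le\lambda\le1/\kappa$. Let $(z_t,\ell_t)_{t\le T}$ be adapted to a filtration $(\cF_t)$, with $\ell_t\in\cL$, with $z_t\sim P$ independent of $\cF_{t-1}$, and with $\E\sum_{t\le T}c_t\le C$. Then the quantities $v_t$ in \eqref{eq:def} satisfy
\[
 \eta\,\E\sum_{t=1}^Tv_t\le\kappa\left(\lambda C+\frac{\lambda D}{\eta}+\frac{F(\lambda^2T)}{\lambda}\right).
\]
\end{lemma}
\begin{proof}
Put $\beta=4\lambda^2$ and $f_s=\ell_s-\ell_s(x^*)$. Replacing $\ell_s$ by $f_s$ changes neither $q_t^b$ nor any variance. Throughout, the bits $b_s$ and the Bernoulli$(\beta)$ variables $\omega_s$ are auxiliary and independent of the losses.

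Fix $t\ge2$. Let $r=\lceil t/2\rceil$, and let $W=\{r,\dots,t-1\}$, a window of $n=\lfloor t/2\rfloor$ rounds. Write $q=q_t^b$, $q^0=q_r^b$ and
\[
 L=\sum_{s\in W}f_s,\qquad X=\sum_{s\in W}\big(\tfrac12-b_s\big)f_s,\qquad\text{so that}\qquad q\propto e^{\eta X-\eta L/2}q^0 .
\]
Note that $q^0$ does not depend on the bits in $W$. Define the following functions of the losses:
\begin{gather*}
 A=\E_b\ip{q}{X},\qquad I=\E_b\KL(q\|q^0),\\
 M=\E_\omega\max_x\Big(-\sum_{s\in W}\omega_sf_s(x)\Big),\qquad Y=M+\beta\ip{p_r}{L}.
\end{gather*}
Steps 1 and 2 hold for every loss sequence.

\emph{Step 1: $A$ bounds the variance of the past losses.}
Fix $s\in W$ and all bits except $b_s$. Let $\varphi(\theta)=\log\ip{q|_{b_s=0}}{e^{-\theta f_s}}$. Then $\ip{q}{f_s}=-\varphi'(\eta b_s)$ and $\Var_q(\ell_s)=\varphi''(\eta b_s)$. The mean of $(\frac12-b_s)\ip{q}{f_s}$ over $b_s$ is therefore $\frac14\int_0^\eta\varphi''$. By Lemma~\ref{lem:curv} this is at least $\frac14(1-e^{-\eta})\max\{\varphi''(0),\varphi''(\eta)\}$, and $1-e^{-\eta}\ge\eta/2$. Summing over $s$ gives
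\begin{align}\label{eq:step1}
 \eta\sum_{s\in W}\E_b\Var_q(\ell_s)\le8A .
\end{align}
In particular $A\ge0$.

\emph{Step 2: $Y$ bounds $A$ and $I$.}
By \eqref{eq:KL} and $\E_b\ip{q^0}{X}=0$,
\begin{align}\label{eq:I}
 0\le I\le\eta\Big(A+\tfrac12\ip{p_r}{L}-\tfrac12\ip{p_t}{L}\Big).
\end{align}
Let $\nu\propto e^{-\eta L/2}q^0$. This distribution does not depend on the bits in $W$, and $q\propto e^{\eta X}\nu$. So \eqref{eq:KL} also gives $\E_b\KL(q\|\nu)\le\eta A$. Now apply \eqref{eq:DV} to the function
\[
 2\lambda X-\beta L=-\sum_{s\in W}\big(\beta+\lambda(2b_s-1)\big)f_s,
\]
and use Lemma~\ref{lem:replace} conditionally on the bits before $r$. Since $\log\ip{\nu}{e^f}\le\max f$, we obtain
\[
 2\lambda A-\beta\ip{p_t}{L}-\eta A\le\E_b\log\ip{\nu}{e^{2\lambda X-\beta L}}\le M .
\]
By \eqref{eq:I}, $\ip{p_t}{L}\le\ip{p_r}{L}+2A$. Hence $(2\lambda-\eta-2\beta)A\le Y$. The coefficient is at least $\lambda/2$, so $Y\ge0$ and $A\le2Y/\lambda$. Next, $-\beta\ip{p_t}{L}=\E_\omega\ip{p_t}{-\sum_{s\in W}\omega_sf_s}\le M$. Thus \eqref{eq:I} gives $I\le\eta(A+Y/(2\beta))\le2Y+Y/(8\lambda)$. In summary,
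\begin{align}\label{eq:step2}
 A\le\frac{2Y}{\lambda},\qquad I\le\frac{Y}{4\lambda}.
\end{align}

\emph{Step 3: from the past losses to the new loss.}
Let $h_s(x,y)=\frac12(z_s(x)-z_s(y))^2$ and $\bar h=\E h_s$. Then $\Var_q(z_s)=\ip{q\otimes q}{h_s}$. Since $e^{-h}\le1-h/2$ on $[0,1]$, every pair $(x,y)$ satisfies
\[
 \E\exp\Big(\tfrac n2\bar h(x,y)-\sum_{s\in W}h_s(x,y)\Big)\le1 .
\]
The distribution $q^0$ is independent of $(z_s)_{s\in W}$, and $q$ is independent of $z_t$. Applying \eqref{eq:DV} to $q\otimes q$ and $q^0\otimes q^0$, and then Jensen's inequality, we get
\[
 \tfrac n2\,\E\Var_q(z_t)=\tfrac n2\,\E\ip{q\otimes q}{\bar h}\le\E\sum_{s\in W}\Var_q(z_s)+2\,\E I .
\]
The standard deviations of $\ell_s$ and $z_s$ under $q$ are at most $1/2$ and differ by at most $c_s$. So the two variances differ by at most $c_s$. Put $C_W=\E\sum_{s\in W}c_s$. With \eqref{eq:step1} and \eqref{eq:step2} we obtain
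\begin{align}\label{eq:step3}
 \eta\,\E v_t\le\lambda\,\E c_t+\frac{2\lambda C_W}{n}+\frac{33\,\E Y}{\lambda n}.
\end{align}

\emph{Step 4: summation.}
The function $f_s$ is within $2c_s$ of $z_s-z_s(x^*)$. The clean losses selected by $\omega$ form an i.i.d.\ sample of binomial size, and $p_r$ is independent of $(z_s)_{s\in W}$. Hence
\begin{align}\label{eq:Y}
 \E Y\le\E\,\OPT_{\Bin(n,\beta)}+\beta n\,\E\ip{p_r}{\Delta}+4\beta C_W .
\end{align}
For $m\ge1$, the number $\frac mn\Prob[\Bin(n,\beta)=m]$ is the probability that the $m$-th success occurs at trial $n$. Therefore, by concavity of $F$,
\[
 \sum_{n=1}^{\lfloor T/2\rfloor}\frac{\E\,\OPT_{\Bin(n,\beta)}}{n}
 =\E F\big(\Bin(\lfloor T/2\rfloor,\beta)\big)\le F(2\lambda^2T)\le2F(\lambda^2T).
\]
As $t$ ranges over $2,\dots,T$, each value of $n$ and each value of $r$ occurs at most twice. A round $s$ lies in $W$ only for the $s$ values $s<t\le2s$, and for these $n\ge s/2$. So the terms $C_W/n$ sum to at most $2C$. Write $\Gamma=\eta\,\E\sum_{t\le T}v_t$. From \eqref{eq:step3}, \eqref{eq:Y} and $v_1\le1/4$,
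\[
 \Gamma\le\frac\lambda4+1061\lambda C+264\lambda\,\E\sum_{t\le T}\ip{p_t}{\Delta}+\frac{132F(\lambda^2T)}{\lambda}.
\]
Finally, Lemma~\ref{lem:hedge} gives
\[
 \E\sum_{t\le T}\ip{p_t}{\Delta}=\E\sum_{t\le T}\big(\ip{p_t}{z_t}-z_t(x^*)\big)\le\E\Reg_T+2C\le\frac{3D}{\eta}+\Gamma+2C .
\]
Substitute this above. Since $264\lambda\le1/2$, the term in $\Gamma$ can be moved to the left, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $G_j$ and $\hat G_j$ be the sums of $2^{-j}v_t$ and of $2^{-j}\hat v_t$ over the rounds $t\le T$ of phase $j$. The phase of round $t$ is $\cF_{t-1}$-measurable, so $\E G_j=\E\hat G_j$. Put $u_j=2^jD\,\Prob[\tau_j\le T]$. The restart rule gives $\hat G_j\le2^{j+1}D$ always, and $\hat G_j\ge2^jD$ when $\tau_{j+1}\le T$. Hence
\begin{align}\label{eq:u}
 u_{j+1}/2\le\E G_j\le2u_j .
\end{align}
Applying Lemma~\ref{lem:hedge} in each phase, we get
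\begin{align}\label{eq:phases}
 \E\max_{n\le T}\Reg_n\le1+\sum_j(2u_j+\E G_j)\le1+4\sum_ju_j .
\end{align}

Fix $\lambda\le1/(8\kappa)$ and write $R=R_P(\lambda^2T)$. Let $j_0$ be the least $j$ with $2^jD\ge8\kappa R/\lambda$. Then $2^{j_0}D\le16\kappa R/\lambda$, and $2^{-j}\le\lambda$ for $j\ge j_0$. Let $C_j$ be the expected corruption in the rounds $t\le T$ of phase $j$, so that $\sum_jC_j\le C$.

Fix $j\ge j_0$, and condition on the history before round $\tau_j$ on the event $\{\tau_j\le T\}$. Form a sequence of $T$ losses starting at round $\tau_j$. It uses $\ell_t$ as long as $t\le T$ and phase $j$ lasts, and the clean losses $z_t$ afterwards. This sequence is adapted, and its corruption is that of phase $j$. Apply Lemma~\ref{lem:var} to it and discard the nonnegative terms after the phase. After removing the conditioning,
\[
 \E G_j\le\kappa\lambda C_j+\kappa\Big(\lambda2^jD+\frac R\lambda\Big)\Prob[\tau_j\le T]\le\kappa\lambda C_j+\frac{u_j}{4}.
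\]
By \eqref{eq:u}, $u_{j+1}\le2\kappa\lambda C_j+u_j/2$. Only finitely many $u_j$ are nonzero, so summing gives $\sum_{j\ge j_0}u_j\le2u_{j_0}+4\kappa\lambda C$. Since $u_j\le2^jD$ for all $j$,
\[
 \sum_ju_j\le3\cdot2^{j_0}D+4\kappa\lambda C\le\frac{48\kappa R}{\lambda}+4\kappa\lambda C .
\]
With \eqref{eq:phases}, this proves the bound for $\lambda\le1/(8\kappa)$. For a general $\lambda\in(0,1]$, apply it to $\lambda/(8\kappa)$ and use the monotonicity of $R_P$. \qed

\begin{remark}\label{rem:second}
Inequality \eqref{eq:phases} holds in every environment. If phase $j\ge1$ begins, then $\sum_t\hat v_t\ge4^{j-1}D$. Consequently
\[
 \E\Reg_T\le5D+16\sqrt{D\,\E\textstyle\sum_{t\le T}v_t}.
\]
This is $O(D+\sqrt{DT})$ against any adversary. For experts we have $v_t\le1-p_{ti}$ for every $i$. The argument of \citet[Theorem~4]{ito2021optimal} then gives his bound throughout his self-bounding regime.
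\end{remark}

\section{Regret lower bound}
This section concerns the expert problem, and we index the experts by $i\in[N]$. In the definition \eqref{eq:curves} of $\uR_P(S)$, the maximum is over the integers $0\le t\le S$.

\begin{theorem}\label{thm:lower}
For every distribution $P$ on $[0,1]^N$ and all $\log N\le C\le T$, there are a $(P,C)$-corrupted environment and a time $n\le T$ such that every player, even one who knows $P$ and $C$, has
\[
 \E\Reg_n=\Omega\big(\cB[\uR_P](C,T)\big).
\]
\end{theorem}
A time $n\le T$ is needed here. If the best expert is unique, a player who always follows it has vanishing regret as $T\to\infty$ with $C$ fixed. Theorem~\ref{thm:upper} covers all $n\le T$, so the two results are directly comparable. They differ by a factor $O(\log T)$, since $R_P(S)\le(2+\log T)\uR_P(S)$ for $S\le T$. They differ by a constant whenever $R_P=O(\uR_P)$, for instance when $\OPT_t\asymp At^\gamma$ on $[1,T]$ for a fixed $\gamma>0$.

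To compare different sample sizes we pass through a Gaussian vector. Let $S_n=\sum_{s\le n}(\mu-z_s)$, and let $Z$ be a centered Gaussian vector with the covariance of $P$. The next lemma is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
For all $n\ge1$, all nonempty $J\subseteq[N]$ and all $h\in\re^N$,
\[
 \E\max_{i\in J}\Big(\tfrac{\sqrt n}{2}Z_i-h_i\Big)-\log N
 \le\E\max_{i\in J}(S_{ni}-h_i)
 \le\E\max_{i\in J}\big(9\sqrt nZ_i-h_i\big)+\log N .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w_n(\epsilon)=\E\max_{i:\Delta(i)\le\epsilon}S_{ni}$. We use three environments, each of which is i.i.d.\ in its first $n$ rounds and uncorrupted afterwards.

(i) With no corruption, every player has $\E\Reg_n\ge\OPT_n$.

(ii) Replace all losses in the first $n=\lfloor C\rfloor$ rounds by independent uniform bits. The expected maximum of $N$ independent simple random walks of length $n$ is $\Omega(\min\{n,\sqrt{n\log N}\})$. Hence $\E\Reg_n=\Omega(\sqrt{C\log N})$.

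(iii) Let $\epsilon\le\min\{1,C/n\}$. In the first $n$ rounds set
\[
 \ell_{ti}=\frac{z_{ti}+(\epsilon-\Delta(i))_+}{1+\epsilon}\in[0,1].
\]
Then $c_t\le\epsilon$, and every expert with $\Delta(i)\le\epsilon$ has the smallest mean loss. Hence $\E\Reg_n\ge w_n(\epsilon)/2$.

Let $\Pi$ be the largest of $\sqrt{C\log N}$, $\OPT_n$ and $w_n(\epsilon)$, over $n\le T$ and $\epsilon\le\min\{1,C/n\}$. It suffices to show $\cB[\uR_P](C,T)=O(\Pi)$. Note that $\log N\le\Pi$. If $\Pi\ge C$, the choice $\lambda=1$ gives $\cB[\uR_P](C,T)\le3\Pi$.

Otherwise put $\lambda=\Pi/C$ and $\rho=\Pi^2/C\ge\log N$. We will show that
\begin{align}\label{eq:goal}
 \OPT_m=O(\rho)\qquad\text{for }1\le m\le\lambda^2T .
\end{align}
This gives $\lambda C+\uR_P(\lambda^2T)/\lambda=\Pi+O(\rho/\lambda)=O(\Pi)$, as required.

Let $i^*=x^*$, and define $U(\epsilon)=\max_{i:\Delta(i)\le\epsilon}(Z_i-Z_{i^*})\ge0$. For $C/T\le\epsilon\le1$, take $n=\lfloor C/\epsilon\rfloor\in[C/(2\epsilon),T]$. Lemma~\ref{lem:gauss} gives $\frac12\sqrt n\,\E U(\epsilon)\le w_n(\epsilon)+\log N\le2\Pi$. Therefore
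\begin{align}\label{eq:width}
 \E U(\epsilon)\le6\sqrt{\rho\epsilon}.
\end{align}
This also holds for $\epsilon>1$, because then $U(\epsilon)=U(1)$. Each variable in the maximum defining $U(\epsilon)$ has standard deviation at most $\sqrt{2\pi}\,\E U(\epsilon)$, since its positive part is at most $U(\epsilon)$. A Gaussian maximum is sub-Gaussian about its mean, with parameter the largest standard deviation \citep{boucheron2013concentration}. Hence $\E[U(\epsilon)^3]=O((\E U(\epsilon))^3)$.

Fix $m$ as in \eqref{eq:goal}. For $j\ge0$ put $\epsilon_j=4^j\rho/m\ge C/T$ and $U_j=9\sqrt m\,U(\epsilon_j)$. By \eqref{eq:width}, $\E U_j=O(2^j\rho)$ and $\E U_j^3=O(8^j\rho^3)$. Apply Lemma~\ref{lem:gauss}, group the experts by the least $j$ with $\Delta(i)\le\epsilon_j$, and use $(y-a)_+\le y^3/a^2$ for $y\ge0$ and $a>0$:
\begin{align*}
 \OPT_m=\E\max_i\big(S_{mi}-m\Delta(i)\big)
 &\le\log N+\E U_0+\sum_{j\ge1}\E\big(U_j-4^{j-1}\rho\big)_+\\
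 &\le O(\rho)+\sum_{j\ge1}\frac{O(8^j\rho^3)}{16^{j-1}\rho^2}=O(\rho).\qedhere
\end{align*}
\end{proof}

The next theorem shows that $R_P$ cannot be replaced by $\uR_P$ in Theorem~\ref{thm:upper}, in either the clean term or the corruption term.

\begin{theorem}\label{thm:sum}
Let $m\ge2$ and $N=2^m$. There is a finite family of distributions $P$, each with $\uR_P(T)=O(m)$ and $R_P(T)=O(m^2)$ for all $T$, that has the following property. For all $C\ge0$ and $T\ge4^m(m^2+C)$, and for every player, some $P$ in the family and some $(P,C)$-corrupted environment give
\[
 \E\Reg_T\ge\frac{m^2+m\sqrt C}{256}.
\]
\end{theorem}
For $C=0$ and $T=4^mm^2$, this is $\Omega(\uR_P(T)\log T)$. Our last result shows that the subsampling cannot be dropped.

\begin{theorem}\label{thm:hedge}
Let $N\ge9$, $T\ge\log^3N$ and $C=\sqrt{T\log N}$. There is a distribution $P$ with $R_P(T)=O(\sqrt T)$ for which the following hold.
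\begin{enumerate}
\item[(i)] Subsampled Hedge has $\E\max_{n\le T}\Reg_n=O(\sqrt T)$ in every $(P,C)$-corrupted environment.
\item[(ii)] Let $p_{ti}\propto\exp(-\eta_t\sum_{s<t}\ell_{si})$, where $\eta_1\ge\eta_2\ge\dots>0$ and $\eta_t$ may depend on the past. Then $\max_{n\le T}\E\Reg_n=\Omega(C)$ in some $(P,C)$-corrupted environment.
\end{enumerate}
\end{theorem}
The square-root law would allow only $O(\sqrt T\log^{1/4}N)$ here. Part (ii) covers both tunings of Hedge analyzed by \citet{ito2021optimal}. Theorems~\ref{thm:sum} and~\ref{thm:hedge} are proved in Appendices~\ref{app:sum} and~\ref{app:hedge}.

\section{Discussion}
With full information, the square-root law needs no gap, unique optimum or curvature. It holds for each distribution, in terms of that distribution's own optimal regret and an additive size term $D$. It is also only an envelope: the dependence on $C$ is governed by the whole clean regret curve through \eqref{eq:B}. As for algorithms, a decreasing learning rate suffices for the class of distributions with a given gap, but Theorem~\ref{thm:hedge} shows that it does not make Hedge robust on every instance.

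Several questions remain. Our lower bounds are for the expert problem, where corruption may have any shape. For convex losses we do not claim that the term $\sqrt{Cd\log T}$ is optimal. It would be interesting to replace $\sqrt{CD}$, for an arbitrary loss class, by the adversarial minimax regret over $C$ rounds. Our algorithm stores all losses of the current phase, and its constants are large. Finally, the proof evaluates past losses at all decisions, so it does not apply to bandit feedback.

\appendix
\section{Appendix}
\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
(i) We have $\OPT_t\le At^\gamma$, so $F(S)\le AS^\gamma/\gamma$ for $S\le T$. The bound of Theorem~\ref{thm:upper} is thus $O(\lambda C+D/\lambda+\bar R\lambda^{2\gamma-1})$. Take
\[
 \lambda=\min\Big\{1,\ \max\big\{\sqrt{D/C},\ (\bar R/C)^{1/(2-2\gamma)}\big\}\Big\}.
\]

(ii) Hoeffding's lemma gives $\OPT_t\le\sqrt{(t\log N)/2}$. It also gives $\E e^{\Delta(z(x^*)-z(x))}\le e^{-\Delta^2/2}$ for $x\ne x^*$. Since $y_+\le e^{\Delta y}/\Delta$, it follows that $\OPT_t\le Ne^{-t\Delta^2/2}/\Delta$. Use the first bound up to $t_0=2\Delta^{-2}\log N$ and the second afterwards:
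\[
 F(T)\le\sqrt{2t_0\log N}+\frac{1}{\Delta t_0(1-e^{-\Delta^2/2})}=O\Big(\frac{\log N}{\Delta}\Big).
\]

(iii) The estimate we need is classical \citep[see][]{massart2006risk}, and we include a proof. Let $g_s=z_s-z_s(x^*)$, which takes values in $\{-1,0,1\}$, and let $H=d\log(2T+1)$. For $t\le T$ and $\theta>0$ we claim that
\begin{align}\label{eq:vc}
 \E\max_x\sum_{s\le t}\big(\E g_s-g_s-\theta g_s^2-\theta\,\E g_s^2\big)(x)\le H/\theta .
\end{align}
By symmetrization with an independent copy $(g_s')$ and uniform signs $\sigma_s$, the left side is at most $\E\max_x\sum_s(\sigma_s(g_s'-g_s)-\theta g_s^2-\theta g_s'^2)(x)$. Given the two samples, there are at most $e^H$ distinct sums, by Sauer's lemma. Each such sum $\Sigma$ has $\E_\sigma e^{\theta\Sigma}\le1$, because $\cosh(\theta(g'-g))\le e^{\theta^2(g^2+g'^2)}$. This proves \eqref{eq:vc}.

The same argument with $-g_s^2$ in place of $g_s$ and $\theta=1/2$ gives $\E\max_x\sum_s(g_s^2-3\E g_s^2)(x)\le4H$. Add $\theta$ times this to \eqref{eq:vc}, and use $\E g_s^2\le B(\E g_s)^\alpha$. For $\theta\le1$ we get
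\[
 \OPT_t\le\frac{5H}{\theta}+t\max_{y\ge0}(4\theta By^\alpha-y)\le\frac{5H}{\theta}+t(4\theta B)^{1/(1-\alpha)} .
\]
Let $\gamma=(1-\alpha)/(2-\alpha)$. For $t\ge K$, the choice $4\theta B=(K/t)^\gamma$ gives $\OPT_t\le21K^{1-\gamma}t^\gamma$. For $t<K$ the same bound follows from $\OPT_t\le t$. Now apply (i). \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
The function $\Phi(y)=\log\sum_{i\in J}e^{y_i-h_i}$ exceeds $\max_{i\in J}(y_i-h_i)$ by an amount in $[0,\log N]$. Moreover, $\Phi(y+y')-\Phi(y)=\log\ip{q}{e^{y'}}$ for a distribution $q$ that depends only on $y$. Write $\sqrt nZ$ as a sum of $n$ independent copies of $Z$, and replace one summand at a time. With $\xi=\mu-z_1$, it then suffices to prove that for every $q$,
\begin{align}\label{eq:onestep}
 \E\log\ip{q}{e^{Z/2}}\le\E\log\ip{q}{e^{\xi}}\le\E\log\ip{q}{e^{9Z}} .
\end{align}
Let $\tilde Z_i=Z_i-\ip{q}{Z}$. Its variance $s_i^2$ equals that of $z_{1i}-\ip{q}{z_1}$, so $s_i^2\le1$. Put $V=\sum_iq_is_i^2=\E\Var_q(\xi)$. Replacing $Z$ by $\tilde Z$ does not change the expectations in \eqref{eq:onestep}.

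The entries of $\xi/2$ lie in an interval of length $1$. Lemma~\ref{lem:curv} with $\theta=0$ and $s=2$ gives
\[
 \tfrac14V\le\tfrac14\psi(-2)V\le\E\log\ip{q}{e^\xi}\le\tfrac14\psi(2)V\le\tfrac98V .
\]
By Jensen's inequality, $\E\log\ip{q}{e^{\tilde Z/2}}\le\log\sum_iq_ie^{s_i^2/8}\le V/4$. This proves the first inequality in \eqref{eq:onestep}.

For the second, use $e^y\ge1+y+\frac13\min\{y^2,1\}$, and $\log(1+y)\ge\frac34y$ on $[0,\frac13]$. Since $\ip{q}{\tilde Z}=0$,
\[
 \E\log\ip{q}{e^{\tilde Z}}\ge\tfrac14\sum_iq_i\,\E\min\{\tilde Z_i^2,1\}\ge\tfrac18V .
\]
The last step uses $s_i\le1$, and $\E\min\{\zeta^2,1\}\ge1/2$ for a standard normal $\zeta$. The map $a\mapsto\E\log\ip{q}{e^{a\tilde Z}}$ is convex and vanishes at $0$, so its value at $9$ is at least $\frac98V$. \qed

\subsection{Proof of Theorem~\ref{thm:sum}}\label{app:sum}
Index both the experts $x$ and the distributions $\theta$ by $\{-1,1\}^m$, and let $\delta_j=2^{-j}/m$. Under $P_\theta$ the clean loss is
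\[
 z_t(x)=\frac12-\frac12\sum_{j=1}^m2^{-j}x_j\sigma_{tj},
\]
where the $\sigma_{tj}$ are independent signs with means $\theta_j\delta_j$. The best expert is $\theta$. Integrating Hoeffding's tail bound gives
\[
 \OPT_t=\sum_j2^{-j}\,\E\Big(-\theta_j\sum_{s\le t}\sigma_{sj}\Big)_+\le2m\sum_j\delta_j\sqrt t\,e^{-t\delta_j^2/2}.
\]
The last sum is $O(1)$ because the $\delta_j$ form a geometric sequence. So $\uR_P=O(m)$. Also $\sum_t\delta_jt^{-1/2}e^{-t\delta_j^2/2}\le\sqrt{2\pi}$ for each $j$, so $R_P=O(m^2)$.

Let $\lambda=\min\{1,m/\sqrt C\}$ and $n_j=\lfloor(2\lambda\delta_j)^{-2}\rfloor\le T$. In each round $t\le n_j$, the adversary independently changes $\sigma_{tj}$ from $\theta_j$ to $-\theta_j$ with overall probability $(1-\lambda)\delta_j/2$. The mean of this sign becomes $\lambda\theta_j\delta_j$. One such change moves the losses by $2^{-j}$, so the expected corruption is at most
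\[
 \sum_j2^{-j}n_j\frac{(1-\lambda)\delta_j}{2}\le\frac{(1-\lambda)m^2}{8\lambda^2}\le C .
\]

Draw $\theta$ uniformly. For $t\le n_j$, changing the sign of $\theta_j$ changes the law of the observations before round $t$ by a KL divergence of at most $4n_j\lambda^2\delta_j^2/(1-\lambda^2\delta_j^2)\le4/3$. By the Bretagnolle--Huber inequality, the two error probabilities of any test then sum to at least $\frac12e^{-4/3}\ge1/8$. Thus $x_t\sim p_t$ differs from $\theta$ in coordinate $j$ with probability at least $1/16$. Such an error adds $2^{-j}\lambda\delta_j$ to the expected regret against $\theta$, and all other contributions are nonnegative. Since $n_j\ge(8\lambda^2\delta_j^2)^{-1}$, the expected regret averaged over $\theta$ is at least
\[
 \sum_j\frac{n_j2^{-j}\lambda\delta_j}{16}\ge\frac{m^2}{128\lambda}=\frac{\max\{m^2,m\sqrt C\}}{128}.
\]
Some $\theta$ does at least as well as the average. \qed

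\subsection{Proof of Theorem~\ref{thm:hedge}}\label{app:hedge}
Given a sign $\sigma_t$, let expert $1$ have loss $(1-\sigma_t)/2$, and let every other expert have loss $(1+\sigma_t)/2$. Under $P$ the sign is uniform. Then $\OPT_t\le\sqrt t/2$, so $R_P(T)\le\log N+\sqrt T$. Corollary~\ref{cor}(i) with $\gamma=1/2$ gives the bound $O(\sqrt T+\log N+\sqrt{C\log N})=O(\sqrt T)$. This proves (i).

For (ii), put $\Lambda=\log(N-1)\ge2$ and $k=\lfloor T/\Lambda\rfloor$. Then $4\le k\le T/2$ and $k\ge T/(2\Lambda)$. The adversary alters the sign so that the resulting $\sigma_t$ has conditional mean $(1-2p_{t1})/\sqrt k$. This requires a change with probability at most $1/(2\sqrt k)$ per round, so the expected corruption is at most $C$. With $X_n=\sum_{t\le n}\sigma_t$,
\[
 p_{t1}=\frac1{1+e^{\Lambda-\eta_tX_{t-1}}},\qquad
 \E\Reg_n=\frac1{2\sqrt k}\,\E\sum_{t\le n}(1-2p_{t1})^2+\frac12\,\E|X_n| .
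\]
Let $\rho=\max_{n\le T}\E\Reg_n$. Call round $t$ \emph{balanced} if $|\eta_tX_{t-1}-\Lambda|\le1$. In any other round $(1-2p_{t1})^2\ge\tanh^2(1/2)\ge1/5$. So the expected number of unbalanced rounds is at most $10\rho\sqrt k$. Also $\E|X_n|\le2\rho$ for all $n\le T$.

For $s\le T-k$, let $E_s$ be the event that $X_{s+k-1}\le X_{s-1}-\sqrt k$. The increments of $X$ are stochastically dominated by i.i.d.\ signs of mean $1/\sqrt k$. A sum of $k$ such signs is at most $-\sqrt k$ with a probability that is positive for each $k\ge4$, and that has a positive limit by the central limit theorem. Hence $\Prob[E_s]\ge c_0$ for a universal $c_0>0$.

If rounds $s$ and $s+k$ are both balanced, then $X_{s-1}>0$ and
\[
 X_{s+k-1}\ge\frac{\Lambda-1}{\eta_{s+k}}\ge\frac{\Lambda-1}{\eta_s}\ge\frac{\Lambda-1}{\Lambda+1}X_{s-1}.
\]
So on $E_s$, either one of these two rounds is unbalanced or $X_{s-1}\ge\Lambda\sqrt k/2$. Summing over $s$ and using Markov's inequality,
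\[
 \frac{c_0T}{2}\le20\rho\sqrt k+\frac{4\rho T}{\Lambda\sqrt k}\le28\rho\sqrt k .
\]
Therefore $\rho\ge c_0\sqrt{T\Lambda}/56=\Omega(C)$. \qed

\end{document}
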